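\documentclass[fleqn,a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[USenglish]{babel}

\newtheorem{atheorem}{Theorem}
\newtheorem{alemma}{Lemma}
\newtheorem{acorollary}{Corollary}
\theoremstyle{definition}
\newtheorem{adefinition}{Definition}
\newtheorem{aexample}{Example}
\newtheorem{aremark}{Remark}

\begin{document}

\title{\textbf{Farsightedness, the Core and Strategy-Proofness\\ in Priority-Based Matching}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study priority-based matching with quotas when agents move one at a time, each for a strict gain $k$ steps later, and a full object evicts its lowest-priority holder. We show that a single matching forms a vNM farsighted stable set ($k=\infty$) if and only if it is in the core: no coalition can improve on it using only seats from which outsiders cannot evict its members. We then ask whether a strategy-proof mechanism can always select a matching from some stable set. Top Trading Cycles does so when all quotas are one and $k=\infty$. We exhibit a market with five agents and four objects, one of them with two seats, in which no strategy-proof mechanism does so for $k=\infty$. For each finite $k$, we exhibit a one-to-one market in which no Pareto efficient and strategy-proof mechanism does so. In contrast, for each finite $k\geq 4$, the Deferred Acceptance matching forms a horizon-$k$ vNM stable set whenever it leaves a vacant seat at $k-1$ or more objects.
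\end{abstract}

\thispagestyle{empty}\newpage
\pagenumbering{arabic}

\section{Introduction}\label{S1}

A designer who allocates school seats or houses according to priorities faces a familiar choice between two strategy-proof mechanisms. Deferred Acceptance (DA) is stable but may be inefficient. Top Trading Cycles (TTC) is Pareto efficient but may be unstable.\footnote{See Gale and Shapley (1962), Shapley and Scarf (1974) and Abdulkadiro\u{g}lu and S\"{o}nmez (2003).} The notion of stability behind this trade-off is myopic: an agent who claims a seat ignores that the agent she evicts may evict someone else, and that the chain may come back to her.

Atay, Mauleon and Vannetelbosch (2022a) show that the trade-off can vanish when agents look ahead. They define the horizon-$k$ vNM stable set, in which a move is judged by where it leads $k$ steps later. In one-to-one problems, the TTC matching alone is such a set for all $k\geq 3\gamma-1$, where $\gamma$ is the largest number of agents in a trading cycle. They close by proposing that one should seek mechanisms that combine strategy-proofness with farsighted stability, limited or not.

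This proposal raises two questions. Which matchings, besides the TTC matching, does farsightedness stabilize? And when can a strategy-proof mechanism select a stable outcome? We keep their model, in which agents move one at a time and only for a strict gain, and we allow objects to have several seats. A full object that admits a newcomer evicts its lowest-priority holder.

Our first result answers the first question for all quotas. A single matching forms a vNM farsighted stable set (the case $k=\infty$) if and only if it is in the \emph{core}, where a coalition may use exactly those seats from which the other agents cannot jointly evict its members (Theorem~\ref{T1}). A core matching is already stable for every $k\geq 2nQ$, where $n$ is the number of agents and $Q$ the number of seats. The proof makes no use of trading cycles. The agents who prefer the target matching give up their seats and then evict whomever they can. When no further eviction is possible, the remaining agents either hold their target matches or form a blocking coalition.

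For the second question, call a mechanism horizon-$k$ stable if its outcome always belongs to \emph{some} horizon-$k$ vNM stable set, of any size. Even this weak requirement is hard to meet.
\begin{itemize}
\item \emph{One extra seat is enough for an impossibility.} If some four objects have between $5$ and $n$ seats in total, there are priorities for which no strategy-proof mechanism is farsightedly stable (Theorem~\ref{T2}). Efficiency is not assumed.
\item \emph{So is a bounded horizon, if efficiency is required.} With unit quotas, $n\geq 3$ agents and at least $n-1$ objects, there are priorities for which no Pareto efficient and strategy-proof mechanism is horizon-$k$ stable for any $k\leq n$ (Theorem~\ref{T3}).
\item \emph{With a bounded horizon and enough vacancies, DA is stable.} For finite $k\geq 4$, the DA matching alone is a horizon-$k$ vNM stable set whenever at least $k-1$ objects have a vacant seat under DA (Theorem~\ref{T4}).
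\end{itemize}

Thus efficiency, strategy-proofness and horizon-$k$ stability are compatible in all one-to-one markets if and only if $k=\infty$, and for no $k$ are they compatible in all markets with quotas. Moreover, for a fixed finite $k\geq4$, the ranking of the two mechanisms is reversed in one-to-one markets with $n\geq k$ agents and at least $n+k-1$ objects: DA is horizon-$k$ stable for all priorities, and TTC is not.

Earlier work establishes the farsighted stability of particular matchings. Besides the result on TTC, Do\u{g}an and Ehlers (2025) prove that myopic-farsighted stable sets exist, and that the outcome of Kesten's (2010) efficiency-adjusted DA algorithm forms one by itself. Theorem~\ref{T1} identifies all singleton stable sets of our model. It is a counterpart of the equivalence between singleton farsighted stable sets and stable matchings in marriage markets where both sides are farsighted (Mauleon, Vannetelbosch and Vergote, 2011). That equivalence fails here, because objects follow their priorities mechanically.\footnote{On farsighted stable sets in general, see Chwe (1994) and Ray and Vohra (2015). On markets with both myopic and farsighted players, see Herings, Mauleon and Vannetelbosch (2020).} The core that takes the place of the set of stable matchings is due to Rong, Tang and Zhang (2024). They introduce it as a static concept, and show that it is nonempty and contains the TTC matching when quotas are one.

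It is also known that quotas cause difficulties for TTC. Morrill (2015) observes that TTC lets an agent trade for a seat that she could have taken directly. Atay, Mauleon and Vannetelbosch (2025) report that their one-to-one results need more cooperation among agents in many-to-one problems. Atay, Mauleon and Vannetelbosch (2022b) obtain the farsighted stability of TTC for all quotas under a rule that lets indifferent students join a deviating coalition. Theorem~\ref{T2} shows that, with strict gains and eviction by priority, no other strategy-proof mechanism avoids the difficulty. The closest impossibility result we know is in the preprint \emph{Mutual Best in School Choice} (2027). In a market with eight students and eight schools, two of which have two seats, no efficient and strategy-proof mechanism satisfies a group guarantee called generalized mutual best. That result concerns a static axiom. Theorem~\ref{T2} concerns stable sets of any size and needs only one object with more than one seat.

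Section~\ref{S2} presents the model, Section~\ref{S3} the core, and Section~\ref{S4} improving paths and stable sets. Section~\ref{S5} contains the main results. Section~\ref{S6} discusses the horizon that strategy-proofness requires, joint moves and computational complexity, and concludes.

\section{Priority-based matching problems}\label{S2}

A \emph{problem} $\langle I,S,q,P,F\rangle$ consists of
\begin{itemize}
\item[(\textbf{i})] a set $I$ of $n$ agents and a set $S$ of $m$ objects;
\item[(\textbf{ii})] a number of seats, or quota, $q_s\geq 1$ for each object $s$, with $Q=\sum_{s\in S}q_s$;
\item[(\textbf{iii})] a strict preference $P_i$ over $S\cup\{i\}$ for each agent $i$, where $i$ stands for being unassigned;
\item[(\textbf{iv})] a priority ranking for each object $s$, given by a bijection $F_s:I\rightarrow\{1,\ldots,n\}$.
\end{itemize}
We write $R_i$ for the weak preference. A list such as $P_i=s,t$ gives, in order, the objects that $i$ prefers to being unassigned; these are her \emph{acceptable} objects. Agent $i$ \emph{outranks} $j$ at $s$ if $F_s(i)<F_s(j)$, and $\Phi(s,j)$ is the set of agents who outrank $j$ at $s$. A \emph{market} $\langle I,S,q,F\rangle$ is a problem without the preferences. A problem or market is \emph{one-to-one} if all quotas equal one.

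A \emph{matching} $\mu$ gives each agent a match $\mu(i)\in S\cup\{i\}$, with $\#\mu^{-1}(s)\leq q_s$ for all $s$. The agents in $\mu^{-1}(s)$ are the \emph{holders} of $s$. Object $s$ is \emph{full} if it has $q_s$ holders, and has a \emph{vacant seat} otherwise. Let $\mathcal{M}$ be the set of matchings. A matching $\nu$ \emph{Pareto dominates} $\mu$ if $\nu\neq\mu$ and $\nu(i)R_i\mu(i)$ for all $i$; an undominated matching is \emph{Pareto efficient}. A matching $\mu$ is \emph{individually rational} if $\mu(i)R_i i$ for all $i$. It is \emph{stable} if, in addition, $sP_i\mu(i)$ implies that $s$ is full and all its holders outrank $i$ at $s$.

A \emph{mechanism} $\psi$ for a market selects a matching $\psi(P)$ for every preference profile $P$. It is \emph{strategy-proof} if $\psi(P)(i)\,R_i\,\psi(P_i^{\prime},P_{-i})(i)$ for all $P$, $i$ and $P_i^{\prime}$. It is Pareto efficient if all its outcomes are.

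About DA we use two facts. Its outcome $\mu^D$ is stable, and every agent weakly prefers it to every other stable matching (Gale and Shapley, 1962). The mechanism is strategy-proof (Dubins and Freedman, 1981; Roth, 1982).

We need TTC only in one-to-one markets. In each round, every remaining agent points to her best remaining acceptable object, or to herself if there is none, and every remaining object points to its highest-priority remaining agent. Each agent in a cycle receives what she points to, and the cycles are removed. We denote the outcome by $\mu^T$. The mechanism is Pareto efficient and strategy-proof (Abdulkadiro\u{g}lu and S\"{o}nmez, 2003).

\section{The core}\label{S3}

Following Rong, Tang and Zhang (2024), we let a coalition use a seat only if the other agents, acting together, cannot push its holder out.

\begin{adefinition}\label{D1}
A coalition $C\subseteq I$ can \emph{enforce} a matching $\tau$ if all agents outside $C$ are unassigned under $\tau$ and, for every $j\in C$ with $\tau(j)=s\in S$,
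\begin{equation}\label{E1}
\#\{i\in\Phi(s,j)\mid i\notin C\text{ or }\tau(i)=s\}<q_s .
\end{equation}
It \emph{blocks} a matching $\nu$ via $\tau$ if it can enforce $\tau$, all its members weakly prefer $\tau$ to $\nu$, and at least one does so strictly. The \emph{core} is the set of matchings that no coalition blocks.
\end{adefinition}

When $q_s=1$, condition (\ref{E1}) says that everyone who outranks $j$ at $s$ belongs to $C$. The grand coalition can enforce any matching, so core matchings are Pareto efficient. The next lemma is due to Rong, Tang and Zhang (2024). We include a proof for completeness.

\begin{alemma}\label{L1}
In a one-to-one problem, $\mu^T$ is in the core.
\end{alemma}

\begin{proof}
Suppose that $C$ blocks $\mu^T$ via $\tau$. Among the members who strictly gain, let $j$ be one whom TTC removes earliest. Then $s=\tau(j)$ is an object that was removed in an earlier round than $j$, in some cycle $c$. By the choice of $j$, members of $C$ who belong to $c$ keep their TTC objects under $\tau$. Hence the agent of $c$ who points to $s$ is not in $C$.

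Let $i\notin C$ be an agent of $c$, let $s^{\prime}$ be the object of $c$ that points to $i$, and let $i^{\prime}$ be the agent of $c$ who points to $s^{\prime}$. Either $i^{\prime}=i$, or $i$ outranks $i^{\prime}$ at $s^{\prime}$ and (\ref{E1}) rules out $\tau(i^{\prime})=s^{\prime}$. In both cases $i^{\prime}\notin C$. Going around the cycle, no agent of $c$ is in $C$. But the agent to whom $s$ points outranks $j$ at $s$, contrary to (\ref{E1}).
\end{proof}

\section{Horizon-$k$ vNM Stable Sets}\label{S4}

At a matching $\mu$, an agent $i$ has two kinds of \emph{moves}. She may \emph{leave} her object and become unassigned. Or she may \emph{join} an object $s\neq\mu(i)$, giving up any seat she holds, provided that $s$ has a vacant seat or that she outranks its lowest-priority holder. If $s$ is full, that holder is \emph{evicted} and becomes unassigned. For one-to-one problems, the next two definitions are those of Atay, Mauleon and Vannetelbosch (2022a).

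\begin{adefinition}\label{D2}
Let $k\in\{1,2,\ldots\}\cup\{\infty\}$. A \emph{horizon-$k$ improving path} of length $L\geq1$ is a sequence of distinct matchings $\mu_0,\ldots,\mu_L$ in which each $\mu_{l+1}$ results from $\mu_l$ by a move of an agent $i$ such that
\[
\mu_{\min\{l+k,L\}}(i)\;P_i\;\mu_l(i).
\]
We write $\phi_k(\mu)$ for the set of end points of such paths that start at $\mu$.
\end{adefinition}

\begin{adefinition}\label{D3}
A set $V\subseteq\mathcal{M}$ is a \emph{horizon-$k$ vNM stable set} if
\begin{itemize}
\item[(\textbf{IS})] $\phi_k(\mu)\cap V=\emptyset$ for all $\mu\in V$, and
\item[(\textbf{ES})] $\phi_k(\mu)\cap V\neq\emptyset$ for all $\mu\notin V$.
\end{itemize}
\end{adefinition}

\begin{adefinition}\label{D4}
A mechanism $\psi$ is \emph{horizon-$k$ stable} if, for every profile $P$, the matching $\psi(P)$ belongs to at least one horizon-$k$ vNM stable set at $P$.
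\end{adefinition}

For $k=\infty$ we speak of \emph{farsighted} improving paths, vNM farsighted stable sets and farsightedly stable mechanisms.

\begin{aremark}\label{R1}
We use three elementary facts.
\begin{itemize}
\item[(a)] Suppose that $L$ moves lead from $\mu$ to $\nu\neq\mu$, possibly with repetitions, and that each mover strictly prefers $\nu$ to her current match. Cutting out the loops yields a farsighted improving path from $\mu$ to $\nu$ of length at most $L$.
\item[(b)] A sequence of length at most $k$ is a horizon-$k$ improving path if and only if it is a farsighted one. So $\phi_k=\phi_\infty$ for $k\geq\#\mathcal{M}-1$.
\item[(c)] If $\nu$ Pareto dominates an individually rational matching $\mu$, then $\nu\in\phi_\infty(\mu)$. The agents whose matches differ first leave their objects and then join their new ones.
\end{itemize}
\end{aremark}

Call $x\in S\cup\{i\}$ \emph{safe} for $i$ if $x=i$ or $F_x(i)\leq q_x$. An agent can always move to a safe match, and she is never evicted from it.

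\begin{alemma}\label{L2}
Let $V$ be a horizon-$k$ vNM stable set, let $\nu\in V$, and let $x$ be safe for $i$. If $k=\infty$, or if $x$ is the first choice of $i$, then $\nu(i)R_i x$.
\end{alemma}

\begin{proof}
Suppose that $xP_i\nu(i)$, and let $\mu$ result from $\nu$ when $i$ moves to $x$. Then $\mu\in\phi_k(\nu)$, so $\mu\notin V$ by (IS). By (ES) there is a horizon-$k$ improving path from $\mu$ to some $\nu^{\prime}\in V$.

If $x$ is her first choice, $i$ keeps $x$ along the whole path. So $\nu$ is not on the path, and placing $\nu$ in front of it gives a horizon-$k$ improving path from $\nu$ to $\nu^{\prime}$.

If $k=\infty$, either $i$ never moves along the path, or her first move starts from $x$. In both cases $\nu^{\prime}(i)\,R_i\,x\,P_i\,\nu(i)$. Placing $\nu$ in front and using Remark~\ref{R1}(a) gives $\nu^{\prime}\in\phi_\infty(\nu)$. Either way, (IS) fails.
\end{proof}

\section{Main Results}\label{S5}

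\subsection{Farsighted stability and the core}

\begin{atheorem}\label{T1}
Let $\nu$ be a matching of a problem $\langle I,S,q,P,F\rangle$. The following are equivalent.
\begin{itemize}
\item[(i)] $\nu$ is in the core.
\item[(ii)] $\{\nu\}$ is a vNM farsighted stable set.
\item[(iii)] $\{\nu\}$ is a horizon-$k$ vNM stable set for every finite $k\geq 2nQ$.
\end{itemize}
\end{atheorem}

\begin{proof}
By Remark~\ref{R1}(b), (iii) implies (ii).

(ii) implies (i). Suppose that $C$ blocks $\nu$ via $\tau$. Then $\tau\neq\nu$, so there is a farsighted improving path $\tau=\mu_0,\ldots,\mu_L=\nu$. We show by induction that every $\mu_l$ agrees with $\tau$ on $C$. Suppose that $\mu_l$ does. Members of $C$ weakly prefer $\mu_l$ to $\nu$, so the next mover is not in $C$. If she evicted some $j\in C$ from $s$, then the $q_s$ holders of $s$ at $\mu_{l+1}$ would all outrank $j$. Each of them is outside $C$ or is assigned to $s$ by $\tau$, contrary to (\ref{E1}). So $\mu_{l+1}$ agrees with $\tau$ on $C$. Hence $\nu$ does too, although some member of $C$ strictly prefers $\tau$ to $\nu$. This is a contradiction.

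(i) implies (iii). Condition (IS) is trivial. For (ES), take any $\mu\neq\nu$. Call an agent \emph{eager} if she strictly prefers her match under $\nu$ to her current match. Call a matching \emph{clean} if all eager agents are unassigned. By Remark~\ref{R1}(a) and (b), it suffices to go from $\mu$ to $\nu$ in at most $2nQ$ moves, each made by an eager agent.
\begin{itemize}
\item[Step 1.] The eager agents who hold an object leave it. After at most $Q$ moves the matching is clean.

\item[Step 2.] Let $\tau$ be the current clean matching, and let $C$ be the set of agents who are not eager at $\tau$. If $C$ can enforce $\tau$, go to Step 3.

Otherwise (\ref{E1}) fails for some holder of some object $s$, and hence for the lowest-priority holder $j$ of $s$. Let $h\geq1$ be the number of holders of $s$. Exactly $h-1$ of them outrank $j$, so at least $q_s-h+1$ eager agents outrank $j$ at $s$. Let $q_s-h+1$ of these agents join $s$ one after the other. The first $q_s-h$ fill the vacant seats, and the last one evicts $j$. Then let those newcomers who are still eager leave $s$. This takes at most $2q_s$ moves and ends at a clean matching. Repeat Step 2.

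To bound the repetitions, let $r_t$ be the rank of the lowest-priority holder of object $t$, with $r_t=0$ if $t$ has no holder. A repetition at $s$ requires $r_s\geq2$. It strictly lowers $r_s$, because all remaining holders outrank $j$. It changes no other $r_t$, because the newcomers were unassigned. So each object is treated at most $n-1$ times, and Step 2 uses at most $2(n-1)Q$ moves in total.

\item[Step 3.] Now $C$ can enforce $\tau$, and all its members weakly prefer $\tau$ to $\nu$. Since $\nu$ is in the core, $\tau$ and $\nu$ agree on $C$. Every other agent $i$ is eager and unassigned, and $\nu(i)$ is an object. These agents join their objects under $\nu$ one after the other. Each finds a vacant seat, because $\nu$ respects the quotas. After at most $Q$ moves we reach $\nu$.
\end{itemize}
The number of moves is at most $Q+2(n-1)Q+Q=2nQ$.
\end{proof}

Taking a seat only in order to vacate it is a device of Atay, Mauleon and Vannetelbosch (2022a), who apply it along trading cycles. For an arbitrary target, a newcomer may like the seat so much that she refuses to leave. Step 2 shows that this does no harm, since $r_s$ falls anyway. Example~\ref{Ex1} illustrates the construction and the role of quotas.

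\begin{aexample}\label{Ex1}
Let $I=\{a,b,c\}$, $S=\{s,t\}$ and $q_t=1$. Preferences are $P_a=t$, $P_b=s$ and $P_c=t$. The priority order is $a,b,c$ at $s$ and $b,c,a$ at $t$. Let
\[
\nu=\{(a,t),(b,s),(c,c)\},\qquad \tau=\{(a,a),(b,s),(c,t)\}.
\]
If $q_s=1$, then $\nu=\mu^T$ is in the core. Starting from $\tau$, agent $a$ joins $s$, evicts $b$ and leaves. Then $b$ joins $t$, evicts $c$ and leaves. Finally $a$ and $b$ take their objects under $\nu$. If $q_s=2$, agent $a$ can no longer evict $b$, who therefore has no reason to help her. The coalition $\{b,c\}$ blocks $\nu$ via $\tau$, and $\{\nu\}$ is not a vNM farsighted stable set.
\end{aexample}

\subsection{Strategy-proofness with an unbounded horizon}

\begin{atheorem}\label{T2}
Fix $I$, $S$ and $q$.
\begin{itemize}
\item[(i)] If all quotas equal one, TTC is strategy-proof and farsightedly stable for all priorities.
\item[(ii)] If there are four distinct objects $s,t,u,v$ with $5\leq q_s+q_t+q_u+q_v\leq n$, then there are priorities for which no strategy-proof mechanism is farsightedly stable.
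\end{itemize}
In particular, if $m\geq4$ and $n\geq Q$, a strategy-proof and farsightedly stable mechanism exists for all priorities if and only if all quotas equal one.
\end{atheorem}

\begin{proof}
Part (i) is due to Atay, Mauleon and Vannetelbosch (2022a). It also follows from Lemma~\ref{L1} and Theorem~\ref{T1}.

For part (ii), assume without loss of generality that $q_s\geq2$. Choose five agents $a,b,c,d,e$. Among the other agents, choose $q_s-2$ \emph{residents} of $s$ and $q_x-1$ residents of each $x\in\{t,u,v\}$. A resident finds only her own object acceptable. Any further agent finds no object acceptable. Each of the four objects ranks its own residents first, then the five agents in the order below, and then everyone else. Other objects have arbitrary priorities. The table also gives the preferences of the five agents in a profile $P$.
\begin{center}
\begin{tabular}[t]{ccccc}
\multicolumn{5}{c}{Agents}\\ \hline
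$P_a$ & $P_b$ & $P_c$ & $P_d$ & $P_e$\\ \hline
$t$ & $t$ & $v$ & $v$ & $s$\\
$s$ & $u$ & $u$ & $u$ & $v$\\
 & $s$ & $t$ & &
\end{tabular}
\qquad\qquad
\begin{tabular}[t]{cccc}
\multicolumn{4}{c}{Objects}\\ \hline
$F_s$ & $F_t$ & $F_u$ & $F_v$\\ \hline
$a$ & $c$ & $d$ & $e$\\
$b$ & $a$ & $b$ & $d$\\
$e$ & $b$ & $c$ & $c$\\
$c$ & $d$ & $a$ & $a$\\
$d$ & $e$ & $e$ & $b$
\end{tabular}
\end{center}
Let $P^{\prime}$ result from $P$ when $b$ switches to $P_b^{\prime}=t,s$. Let $P^{\prime\prime}$ result from $P^{\prime}$ when $c$ switches to $P_c^{\prime\prime}=v,t$. Let $V$ be a vNM farsighted stable set at one of these three profiles.

\begin{itemize}
\item[Step 1.] \emph{There are at most six candidates for membership in $V$.} The last acceptable object of each of the five agents is safe for her. By Lemma~\ref{L2}, every matching in $V$ gives each of them an acceptable object, gives each resident her own object, and leaves all further agents unassigned. So the five agents fill two seats at $s$ and one seat at each of $t,u,v$.

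If $e$ holds $v$, then $d$ holds $u$, $c$ holds $t$, and $a,b$ hold $s$. Otherwise $e$ holds $s$, and $c$ or $d$ holds $v$. If $c$ holds $v$, then $d$ holds $u$. If $d$ holds $v$, then $c$ or $b$ holds $u$. This leaves the following matchings.
\begin{center}
\begin{tabular}{c|ccccc}
 & $a$ & $b$ & $c$ & $d$ & $e$\\ \hline
$\mu^0$ & $s$ & $s$ & $t$ & $u$ & $v$\\
$\mu^1$ & $t$ & $s$ & $v$ & $u$ & $s$\\
$\mu^2$ & $s$ & $t$ & $v$ & $u$ & $s$\\
$\mu^3$ & $t$ & $s$ & $u$ & $v$ & $s$\\
$\mu^4$ & $s$ & $t$ & $u$ & $v$ & $s$\\
$\mu^5$ & $s$ & $u$ & $t$ & $v$ & $s$
\end{tabular}
\end{center}
The candidates are $\mu^0,\ldots,\mu^5$ at $P$, they are $\mu^0,\ldots,\mu^4$ at $P^{\prime}$, and they are $\mu^0,\mu^1,\mu^2$ at $P^{\prime\prime}$.

\item[Step 2.] \emph{$V$ is a singleton.} We show that any two candidates are linked by a farsighted improving path in at least one direction. Every other candidate Pareto dominates $\mu^0$, and $\mu^4$ Pareto dominates $\mu^5$ at $P$. Remark~\ref{R1}(c) covers these pairs. The nine remaining pairs are listed below, where $(i,x)$ means that $i$ joins $x$.
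\begin{center}
\begin{tabular}{ccl}
From & To & Moves\\ \hline
$\mu^2$ & $\mu^1$ & $(a,t),(b,s)$\\
$\mu^4$ & $\mu^3$ & $(a,t),(b,s)$\\
$\mu^1$ & $\mu^3$ & $(d,v),(c,u)$\\
$\mu^2$ & $\mu^4$ & $(d,v),(c,u)$\\
$\mu^2$ & $\mu^3$ & $(a,t),(b,s),(d,v),(c,u)$\\
$\mu^1$ & $\mu^4$ & $(d,v),(c,t),(c,u),(b,t),(a,s)$\\
$\mu^1$ & $\mu^5$ & $(d,v),(b,u),(c,t),(a,s)$\\
$\mu^2$ & $\mu^5$ & $(d,v),(c,t),(b,u)$\\
$\mu^3$ & $\mu^5$ & $(b,u),(c,t),(a,s)$
\end{tabular}
\end{center}
Every move is feasible. At each profile where both ends of a row are candidates, every mover in that row strictly prefers the end matching to her current match. By (IS), $V$ has at most one element, and by (ES) it has at least one. By Theorem~\ref{T1}, this element is in the core.

\item[Step 3.] \emph{Eliminating candidates.} The matchings $\mu^0$ and $\mu^5$ are Pareto dominated whenever they are candidates.

At all three profiles, $I\setminus\{b\}$ blocks $\mu^2$ by giving its members their matches under $\mu^1$. Agent $a$ gains and the other members are unaffected. Condition (\ref{E1}) is automatic for residents. It holds for $a$, $c$ and $d$, since $b$ does not outrank $a$ at $t$, $c$ at $v$, or $d$ at $u$. For $e$ at $s$, its left-hand side counts only $b$ and the $q_s-2$ residents.

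At $P$, the coalition $I\setminus\{a,c\}$ blocks both $\mu^1$ and $\mu^3$ by giving its members their matches under $\mu^5$. Agent $b$ gains and no member loses. Neither $a$ nor $c$ outranks $b$ at $u$ or $d$ at $v$. For $e$ at $s$, the left-hand side of (\ref{E1}) counts only $a$ and the $q_s-2$ residents.

\item[Step 4.] \emph{A manipulation.} Let $\psi$ be strategy-proof and farsightedly stable. By Steps 1--3,
\[
\psi(P)=\mu^4,\qquad \psi(P^{\prime})\in\{\mu^1,\mu^3,\mu^4\},\qquad \psi(P^{\prime\prime})=\mu^1 .
\]
At $P^{\prime}$, agent $b$ can obtain her first choice $t$ by reporting $P_b$. So she obtains $t$ when truthful, and $\psi(P^{\prime})=\mu^4$. Then $c$ obtains $u$ at $P^{\prime}$, but obtains $v$ by reporting $P_c^{\prime\prime}$. She prefers $v$ to $u$, which contradicts strategy-proofness. \qedhere
\end{itemize}
\end{proof}

\begin{aremark}\label{R2}
The smallest market in the proof has five agents and quotas $(2,1,1,1)$. Steps 3 and 4 do not rely on a lack of stable sets: since the core is nonempty (Rong, Tang and Zhang, 2024), a singleton stable set exists at every profile. This market has $841$ matchings. By Remark~\ref{R1}(b), it admits no strategy-proof and horizon-$k$ stable mechanism for any $k\geq840$.
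\end{aremark}

\subsection{Strategy-proofness with a bounded horizon}

In one-to-one markets, one might hope that an efficient mechanism with shorter cycles than TTC is stable for some fixed horizon. Strategy-proofness rules this out. The proof uses a truncation argument in the spirit of Kesten (2010).

\begin{atheorem}\label{T3}
Let all quotas equal one, and let $n\geq3$ and $m\geq n-1$. There are priorities such that, if a strategy-proof mechanism is Pareto efficient or farsightedly stable, then it is not horizon-$k$ stable for any $k\leq n$.
\end{atheorem}

\begin{proof}
Write $I=\{i_1,\ldots,i_n\}$ and choose objects $s_1,\ldots,s_{n-1}$. Let $s_j$ rank $i_j$ first and $i_{j+1}$ second. All other priorities are arbitrary. Define the profile $P$ by
\[
P_{i_1}=s_{n-1},s_1;\qquad P_{i_j}=s_{j-1},s_j\ \ (2\leq j\leq n-1);\qquad P_{i_n}=s_{n-1}.
\]
Let $P^{\prime}$ result from $P$ when $i_1$ finds only $s_{n-1}$ acceptable. Suppose that $\psi$ satisfies the hypotheses of the theorem and is horizon-$k$ stable for some $k\leq n$.
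\begin{itemize}
\item[Step 1.] For $j\leq n-1$, Lemma~\ref{L2} shows that $i_j$ obtains $s_j$ whenever she reports it as her first choice. By strategy-proofness, at every profile she obtains a match that she weakly prefers to $s_j$.

\item[Step 2.] At $P$, this leaves two possibilities for $i_1,\ldots,i_{n-1}$. Either each $i_j$ holds $s_j$, or they \emph{trade} and all hold their first choices. If $\psi$ is Pareto efficient, they trade.

If $\psi$ is farsightedly stable, let $V$ be a vNM farsighted stable set containing $\psi(P)$. By Lemma~\ref{L2}, every matching in $V$ leaves $i_n$ unassigned and realizes one of the two possibilities. One of these two matchings Pareto dominates the other. So $V$ is a singleton by Remark~\ref{R1}(c), and $\psi(P)$ is Pareto efficient by Theorem~\ref{T1}. Again they trade. In both cases $\psi(P)(i_1)=s_{n-1}$.

\item[Step 3.] By strategy-proofness, $\psi(P^{\prime})(i_1)=s_{n-1}$. Applying Step 1 to $i_{n-1},\ldots,i_2$ in turn gives $\psi(P^{\prime})(i_j)=s_{j-1}$ for $2\leq j\leq n-1$. Now $i_n$ can join $s_{n-1}$ and evict $i_1$. This yields the matching $\mu^*$ in which $i_1$ is unassigned and $\mu^*(i_j)=s_{j-1}$ for all $j\geq2$. So $\mu^*\in\phi_k(\psi(P^{\prime}))$ at $P^{\prime}$.

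\item[Step 4.] We show that $\phi_k(\mu^*)=\emptyset$ at $P^{\prime}$. An agent does not move while she holds her first choice. So the first mover on a path from $\mu^*$ is $i_1$, and she must hold $s_{n-1}$ after at most $k$ moves.

Each $i_j$ with $j\geq2$ stays at $s_{j-1}$ until she is evicted, and only $i_{j-1}$ can evict her. Therefore, before $i_1$ can join $s_{n-1}$, the following must happen in order: $i_1$ joins $s_1$, then $i_2$ joins $s_2$, and so on until $i_{n-1}$ joins $s_{n-1}$. After that, $i_{n-1}$ must move away from $s_{n-1}$, since nobody can evict her there. Together with the move of $i_1$ to $s_{n-1}$, this makes at least $n+1>k$ moves. So no such path exists.
\end{itemize}
By Step 4 and (ES), $\mu^*$ belongs to every horizon-$k$ vNM stable set at $P^{\prime}$. By Step 3 and (IS), $\psi(P^{\prime})$ belongs to none, a contradiction.
\end{proof}

Theorems~\ref{T2} and \ref{T3} together give the following.

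\begin{acorollary}\label{C1}
Let $k\in\{1,2,\ldots\}\cup\{\infty\}$. Every one-to-one market admits a Pareto efficient, strategy-proof and horizon-$k$ stable mechanism if and only if $k=\infty$. For no $k$ does every market with quotas admit one.
\end{acorollary}

If efficiency is given up and there are enough vacancies, a bounded horizon is no obstacle.

\begin{atheorem}\label{T4}
Let $k\geq4$ be finite. If at least $k-1$ objects have a vacant seat under $\mu^D$, then $\{\mu^D\}$ is a horizon-$k$ vNM stable set. In particular, DA is horizon-$k$ stable in every market with $m\geq n+k-1$.
\end{atheorem}

\begin{proof}
The second claim follows from the first, since at most $n$ objects are full. For the first claim we need only (ES).

At a matching $\mu$, call agent $i$ \emph{below}, \emph{settled} or \emph{above} according to whether $\mu(i)$ is worse than, equal to, or better than $\mu^D(i)$. Since $\mu^D$ is stable, agents who are above hold objects, and
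\begin{equation}\label{E2}
\begin{array}{l}
sP_i\mu^D(i)\ \text{ implies that $s$ is full under $\mu^D$}\\
\text{and that all its holders under $\mu^D$ outrank $i$ at $s$.}
\end{array}
\end{equation}
Let $\Psi(\mu)$ be the sum of the ranks $F_{\mu(i)}(i)$ over all agents $i$ who are above. Starting from any matching other than $\mu^D$, we run Step A, and then alternate Steps B and A until we reach $\mu^D$.

\begin{itemize}
\item[Step A.] As long as some agent is below, choose one, $i$. If $\mu^D(i)=i$, she leaves her object. Otherwise let $s=\mu^D(i)$ and distinguish two cases.

(a) Object $s$ has a vacant seat or a holder who is above. Then $i$ joins $s$. If $s$ is full, (\ref{E2}) shows that its lowest-priority holder is outranked by all its holders under $\mu^D$. So the move is feasible, and the evicted agent was not settled.

(b) Object $s$ is full and no holder is above. At most $q_s-1$ holders are settled, so some holder $j$ is below. Then $j$ leaves and $i$ joins $s$. If $j$ is still below, she is the next agent chosen.

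In Step A, only agents who are below move, settled agents stay settled, and nobody becomes above. Hence $\Psi$ does not rise. Each move lexicographically increases the pair (number of settled agents, number of unassigned agents). So Step A ends, with nobody below. A chosen agent is settled by her own move. An agent $j$ who leaves in case (b) is settled within four moves, her departure included: she leaves, $i$ joins, at most one other agent leaves, and $j$ joins.

\item[Step B.] Suppose that nobody is below at the current matching $\mu$, and $\mu\neq\mu^D$. By (\ref{E2}), no object has more holders under $\mu$ than under $\mu^D$. Also, every agent who holds an object under $\mu^D$ holds one under $\mu$. By counting, the two matchings assign the same agents and give each object the same number of holders.

Hence $\mu$ is individually rational, and every object that some agent prefers to her match is full. But $\mu$ is not stable, since it Pareto dominates $\mu^D$. So there are an agent $i$ and a full object $s$ such that $sP_i\mu(i)$ and $i$ outranks the lowest-priority holder $j$ of $s$. By (\ref{E2}) applied to $i$, agent $j$ is not settled, so she is above.

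Let $t=\mu^D(j)$, which is an object. It has equally many holders under $\mu$ and $\mu^D$, and $j$ does not hold it under $\mu$. So one of its holders is above, and $t$ is full under $\mu^D$ by (\ref{E2}). Let $w_1,\ldots,w_{k-1}$ be distinct objects with a vacant seat under $\mu^D$, and hence under $\mu$. They differ from $s$ and $t$. By (\ref{E2}), $j$ prefers $t$ to each of them.

Step B consists of $k$ moves. In the \emph{opening move}, $i$ joins $s$ and evicts $j$. Then $j$ joins $w_1,\ldots,w_{k-1}$ in turn. The opening move strictly lowers $\Psi$, because it removes the term $F_s(j)$ and any old term of $i$, and adds the smaller term $F_s(i)$. The other moves leave $\Psi$ unchanged. At the end, $j$ is the only agent who is below. So the next Step A begins with case (a), in which $j$ joins $t$.
\end{itemize}
Since $\Psi$ is a nonnegative integer, the process reaches $\mu^D$. Let $\mu_0,\ldots,\mu_L$ be the resulting sequence.

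\emph{The matchings are distinct.} Start a new segment of the sequence at the matching produced by each opening move. As $\Psi$ never rises and falls at each opening move, different segments have no matching in common. In the initial segment, the lexicographic pair increases at every move. In any other segment, the first $k$ matchings have the same number of settled agents and differ in the match of $j$. The next move raises the number of settled agents, and from then on the pair increases at every move.

\emph{Every mover gains.} Let agent $h$ move at $\mu_l$. If this is an opening move, she still holds her new object at $\mu_{l+k}$, because the next $k-1$ moves are made by another agent and evict nobody.

Otherwise $h$ is below at $\mu_l$. She is then settled at some $\mu_{l^{\prime}}$ with $l<l^{\prime}\leq\min\{l+k,L\}$. In Step A this holds because $k\geq4$. In Step B it holds because $j$ joins $t$ with her $k$-th move. From $l^{\prime}$ on, $h$ stays settled unless she makes an opening move. If she first does so at $\mu_{l^{\prime\prime}}$, with $l^{\prime\prime}\geq l^{\prime}$, she is above at $\mu_{l^{\prime\prime}+1},\ldots,\mu_{l^{\prime\prime}+k}$, and $l^{\prime\prime}+k>l+k$. In all cases she is settled or above at $\mu_{\min\{l+k,L\}}$, and so strictly better off than at $\mu_l$.
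\end{proof}

\begin{acorollary}\label{C2}
Let $k\geq4$ be finite, let all quotas equal one, and let $n\geq k$ and $m\geq n+k-1$. Then DA is horizon-$k$ stable for all priorities. For some priorities, neither TTC nor any other Pareto efficient and strategy-proof mechanism is horizon-$k$ stable.
\end{acorollary}

Atay, Mauleon and Vannetelbosch (2022a) reach the opposite ranking by fixing the problem and letting the horizon grow. Corollary~\ref{C2} fixes the horizon and lets the market grow. Note how Theorem~\ref{T4} uses the vacancies. By passing through them, an evicted agent delays the chain of evictions beyond the horizon of the agent who started it. The theorem can therefore be read either as support for DA or as evidence that horizon-$k$ stability is sensitive to objects that nobody wants.

\section{Discussion}\label{S6}

\subsection{The horizon that strategy-proofness requires}

A designer may know only a lower bound on the agents' horizon. Let $\kappa_n$ be the least $k$ such that every one-to-one market with $n$ agents has a strategy-proof mechanism that is horizon-$k^{\prime}$ stable for all finite $k^{\prime}\geq k$. Such a mechanism is farsightedly stable by Remark~\ref{R1}(b), so Theorem~\ref{T3} applies with no efficiency assumption. The result of Atay, Mauleon and Vannetelbosch (2022a, Theorem 1) quoted in the introduction gives an upper bound, since $\gamma\leq n$. Hence, for $n\geq3$,
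\[
n+1\leq\kappa_n\leq3n-1 .
\]
In the worst case, no strategy-proof mechanism improves on TTC by more than a factor of three.

\subsection{Joint moves}

Suppose that several agents may leave or apply to objects at once. Each object $s$ keeps the highest-priority agents, up to $q_s$, among its remaining holders and its applicants. Every mover must strictly prefer the end matching to her current match.

The equivalence of (i) and (ii) in Theorem~\ref{T1} continues to hold, and so does Theorem~\ref{T2}. Indeed, all the paths constructed in their proofs are still available. To rule out paths, and to prove Lemma~\ref{L2} for $k=\infty$, we used only two properties of moves: movers strictly gain, and an agent evicted from $s$ is outranked by $q_s$ holders of $s$ after the move. Joint moves have both properties. So coordination alone does not restore the positive result of Atay, Mauleon and Vannetelbosch (2022b). Their rule differs from this one in that indifferent students may take part in a move, and the evicted student need not be the one with the lowest priority.

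\subsection{Recognizing farsightedly stable matchings}

Theorem~\ref{T1} provides a short certificate that $\{\nu\}$ is not stable, namely a blocking coalition with its matching. Unless $\mathrm{P}=\mathrm{NP}$, it cannot be improved to a test that runs in polynomial time.

\begin{atheorem}\label{T5}
Given a problem and a matching $\nu$, deciding whether $\{\nu\}$ is a vNM farsighted stable set is coNP-complete, even for one-to-one problems.
\end{atheorem}

\begin{proof}
Membership in coNP follows from Theorem~\ref{T1}. For hardness, take a Boolean formula in conjunctive normal form, with at least one clause and no empty clause. We build a one-to-one problem in which $\nu$ is blocked if and only if the formula is satisfiable.

There are two agents $\alpha$ and $\omega$, two literal agents $x$ and $\neg x$ for each variable $x$, and an occurrence agent $(K,\ell)$ for each literal $\ell$ of each clause $K$. There are also \emph{climbers}: an agent $y_x$ for each variable and an agent $y_K$ for each clause. For each agent $i$ there is one object $o(i)$, and $\nu(i)=o(i)$.

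Climber $y_x$ has the list $o(x),o(\neg x),o(y_x)$. Climber $y_K$ lists the objects $o(K,\ell)$ with $\ell\in K$ in any order, and then $o(y_K)$. Every other agent finds only her own object acceptable. Object $o(\alpha)$ ranks $\alpha$ last. The other priority orders begin as follows.
\begin{center}
\begin{tabular}{ll}
Object & Highest priorities, in order\\ \hline
$o(\omega)$ & all climbers, then $\omega$\\
$o(y)$, for a climber $y$ & $\omega,\ \alpha,\ y$\\
$o(\ell)$, for $\ell\in\{x,\neg x\}$ & $\omega,\ y_x,\ \ell$\\
$o(K,\ell)$ & $\omega,\ \ell,\ y_K$
\end{tabular}
\end{center}

Given a satisfying assignment, let $C$ consist of $\omega$, the climbers and the true literals. Let $\omega$ and the true literals keep their objects. Give $y_x$ the object of the false literal of $x$, and give $y_K$ an object $o(K,\ell)$ with $\ell$ true. No outsider outranks a member at her object, and all climbers gain. So $C$ blocks $\nu$.

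Conversely, let $C$ block $\nu$. Members who are not climbers must keep their objects. So some climber gains, by taking $o(i)$ for a literal or occurrence agent $i$. Then $i\notin C$, and $\omega\in C$ by (\ref{E1}). Since $i$ outranks $\alpha$ at $o(\alpha)$, we have $\alpha\notin C$. Since $\omega$ keeps $o(\omega)$, all climbers are in $C$. Since $\alpha\notin C$, no climber keeps her own object, so each takes a better one. For each variable $x$, declare false the literal whose object $y_x$ takes, and declare the other literal true. False literals are not in $C$. If $y_K$ takes $o(K,\ell)$, then $\ell\in C$ by (\ref{E1}), so $\ell$ is true. Hence every clause is satisfied.
\end{proof}

\subsection{Conclusion}

When agents move only for a strict gain and objects evict by priority, the matchings that form a vNM farsighted stable set on their own are exactly the core matchings. Farsightedness reconciles efficiency, strategy-proofness and stability in one-to-one markets, but in the worst case only if the horizon exceeds the number of agents. With a single two-seat object, even an unbounded horizon may not suffice. For a finite horizon $k\geq4$ and at least $k-1$ objects with vacancies, the DA matching is stable.

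Several questions remain open. We have not characterized stable sets with more than one element, although Theorems~\ref{T2} and \ref{T3} allow for them. Theorem~\ref{T2}(ii) does not cover markets with fewer than four objects, nor other eviction rules. For moderate values of $k\geq3$, we do not know whether every market, including those with few vacancies, admits a strategy-proof and horizon-$k$ stable mechanism that need not be efficient.

\section*{References}

\begin{description}

\item Abdulkadiro\u{g}lu, A., and T. S\"{o}nmez (2003), ``School choice: A mechanism design approach'', \textit{American Economic Review} 93, 729--747.

\item Atay, A., A. Mauleon, and V. Vannetelbosch (2022a), ``Limited farsightedness in priority-based matching'', arXiv:2212.07427.

\item Atay, A., A. Mauleon, and V. Vannetelbosch (2022b), ``School choice with farsighted students'', arXiv:2212.07108.

\item Atay, A., A. Mauleon, and V. Vannetelbosch (2025), ``Limited farsightedness in priority-based matching'', \textit{Journal of Public Economic Theory} 27(4), e70044.

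\item Chwe, M.S.-Y. (1994), ``Farsighted coalitional stability'', \textit{Journal of Economic Theory} 63, 299--325.

\item Do\u{g}an, B., and L. Ehlers (2025), ``Existence of myopic-farsighted stable sets in matching markets'', record at \texttt{research-information.bris.ac.uk}.

\item Dubins, L.E., and D.A. Freedman (1981), ``Machiavelli and the Gale-Shapley algorithm'', \textit{American Mathematical Monthly} 88, 485--494.

\item Gale, D., and L.S. Shapley (1962), ``College admissions and the stability of marriage'', \textit{American Mathematical Monthly} 69, 9--15.

\item Herings, P.J.J., A. Mauleon, and V. Vannetelbosch (2020), ``Matching with myopic and farsighted players'', \textit{Journal of Economic Theory} 190, 105125.

\item Kesten, O. (2010), ``School choice with consent'', \textit{Quarterly Journal of Economics} 125, 1297--1348.

\item Mauleon, A., V. Vannetelbosch, and W. Vergote (2011), ``Von Neumann-Morgenstern farsightedly stable sets in two-sided matching'', \textit{Theoretical Economics} 6, 499--521.

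\item Morrill, T. (2015), ``Two simple variations of top trading cycles'', \textit{Economic Theory} 60, 123--140.

\item \textit{Mutual Best in School Choice: Impossibility Results} (2027), preprint, arXiv:2612.47842.

\item Ray, D., and R. Vohra (2015), ``The farsighted stable set'', \textit{Econometrica} 83, 977--1011.

\item Rong, K., Q. Tang, and Y. Zhang (2024), ``The core of school choice problems'', \textit{Economic Theory} 77.

\item Roth, A.E. (1982), ``The economics of matching: Stability and incentives'', \textit{Mathematics of Operations Research} 7, 617--628.

\item Shapley, L.S., and H. Scarf (1974), ``On cores and indivisibility'', \textit{Journal of Mathematical Economics} 1, 23--37.

\end{description}

\end{document}
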